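# A Short Proof of the Sharp Two-Step Convergence Rate of Extended LOBPCG for Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shen and Liang (arXiv:2505.08218) states that two steps of LOBPCG reduce the eigenvalue error by an asymptotic factor strictly smaller than Ovtchinnikov's factor $(C/(2-C))^2$, where $C$ is the factor of steepest descent. We show that this theorem is false as stated, already for $\operatorname{diag}(0,1,2,3)$, and that Ovtchinnikov's factor is optimal. We prove the corrected theorem by evaluating the Rayleigh quotient at one trial vector. The proof takes a few lines, gives a non-asymptotic bound, and applies to every Ritz value of the block method, with any Krylov degree and any positive number of historical terms. The two valid assertions of the original theorem also receive a short proof.

**Keywords.** Hermitian eigenvalue problem, LOBPCG, Chebyshev polynomial, sharp convergence rate

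**AMS subject classifications.** 65F15

## 1 Introduction

The smallest eigenvalue of a Hermitian matrix $A$ is the minimum of the Rayleigh quotient $x^{\mathrm H}Ax/x^{\mathrm H}x$, so it can be computed by gradient-type methods. Steepest descent (SD) minimizes the quotient over $\operatorname{span}\{x_k,Ax_k\}$. Knyazev's LOBPCG [6] adds the previous iterate to this space. Its extended form $\mathrm{LOCG}(n_b,m_e,m_h)$ uses blocks of $n_b$ vectors, Krylov degree $m_e$, and $m_h$ previous iterates.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $\varepsilon_k$ be the error of the $k$th approximation to $\lambda_1$, and let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Put
$$
\kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1},\qquad C=\mathcal T_{m_e}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.
$$

Earlier estimates are of two kinds. Those of the first kind ignore the previous iterates and give the one-step factor $C$. Non-asymptotic versions are due to Knyazev [5] and to Zhou and Neymeyr [12].

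Those of the second kind give the asymptotic two-step factor $(C/(2-C))^2$. They were obtained by Ovtchinnikov [7, 8] for $m_e=1$, and by Benner and Liang [1] for general $m_e$ with $n_b=1$. The proof in [1], modeled on [7], derives line-search identities, compares the decrements of LOCG and SD through a series of perturbation estimates, and then inserts the rate of SD.

Shen and Liang [10] announced an improvement in terms of
$$
\chi(1,t)=\frac{t^2}{2-t+2(1-t)\sqrt{1+t}},\qquad \omega(1,t)=\frac{t\sqrt{1+t}}{1-t+\sqrt{1+t}}.
$$
Their Theorems 3.1 and 3.2 make three assertions about $\mathrm{LOCG}(1,m_e,1)$, started with Rayleigh quotient below $\lambda_2$:

- **(S1)** $\varepsilon_{k+1}\le\chi(1,\widetilde C)\,\varepsilon_{k-1}$;
- **(S2)** if (S1) is an equality, then $\varepsilon_{k+1}\le\omega(1,\widetilde C)\,\varepsilon_k$;
- **(S3)** the number $\widetilde C$ in these bounds satisfies $\widetilde C\le C+O(\varepsilon_k)$.

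Since $\chi(1,t)<(t/(2-t))^2$ for $0<t<1$, these assertions together would improve Ovtchinnikov's factor.

**That theorem cannot be proved at its stated strength, because (S1) and (S3) cannot both hold in general.** We give a counterexample and prove the theorem with the best possible factor instead. This factor is the known one. Our contributions are the short proof, the non-asymptotic bound for each Ritz value, and the sharpness results. The proof uses no line-search identity, perturbation expansion or known convergence rate. As in the theorems of [10], there is no preconditioner.

Section 2 describes the algorithm and proves one lemma. Section 3 proves the corrected theorem, its block version, and (S1)–(S2). Section 4 gives the counterexamples, and Section 5 concludes. Appendix A is needed only for the second counterexample.

## 2 Preliminary

Write $\mathcal R(X)$ for the column space of $X$, and $\mathcal K_m(A,X)=\mathcal R([X,AX,\dots,A^mX])$. Let $n_b,m_e,m_h\ge1$.

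> **Algorithm $\mathrm{LOCG}(n_b,m_e,m_h)$.** Let $X_0$ consist of orthonormal Ritz vectors of an initial subspace of dimension $n_b$, and let $X_i=0$ for $i<0$. For $k=0,1,\dots$:
>
> 1. Form $\mathcal S_k=\mathcal K_{m_e}(A,X_k)+\mathcal R([X_{k-1},\dots,X_{k-m_h}])$.
> 2. Let $X_{k+1}$ consist of orthonormal Ritz vectors for the $n_b$ smallest Ritz values of $A$ in $\mathcal S_k$.

The columns of $X_k$ are ordered by their Ritz values $\rho_{k;1}\le\dots\le\rho_{k;n_b}$. The minimax principle gives $\lambda_j\le\rho_{k+1;j}\le\rho_{k;j}$. For $n_b=1$ we write $x_k$ and $\rho_k$.

| LOCG | Earlier factor | Stated in [10] | Proved here |
|---|---|---|---|
| $(1,m_e,1)$ | $(\frac{C}{2-C})^2$ [1, 7] | $\chi(1,C)$ | $(\frac{C}{2-C})^2$, optimal (Theorems 3.1, 4.1) |
| $(n_b,1,1)$ | $(\frac{C}{2-C})^2$ [8] | at most $\chi(1,C)$ | $(\frac{C}{2-C})^2$ (Theorem 3.2) |
| $(n_b,m_e,m_h)$ | — | — | $(\frac{C}{2-C})^2$ (Theorem 3.2) |

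*Table 1. Asymptotic two-step factors for the smallest eigenvalue.*

Fix $k\ge1$ and $j\le n_b$ with $\rho_{k-1;j}<\lambda_{j+1}$. Define
$$
p(\lambda)=\mathcal T_{m_e}\Big(\frac{\lambda_n+\lambda_{j+1}-2\lambda}{\lambda_n-\lambda_{j+1}}\Big),\qquad T=p(\lambda_j),\qquad E_i=\frac{\rho_{i;j}-\lambda_j}{\lambda_{j+1}-\rho_{i;j}}. \tag{1}
$$
If $\lambda_{j+1}=\lambda_n$, any larger number may be used in place of $\lambda_n$. We have $|p|\le1$ on $[\lambda_{j+1},\lambda_n]$. On $(-\infty,\lambda_{j+1}]$, the polynomial $p$ is decreasing and at least $1$.

Shifting $A$, or multiplying it by a positive number, changes none of the iterates, $T$, $E_i$ and $p(\rho_{i;j})$. In the proofs we therefore assume
$$
\lambda_j=0,\qquad\lambda_{j+1}=1.
$$
Abbreviate $\rho_{k-1;j},\rho_{k;j},\rho_{k+1;j}$ by $\rho_-,\rho,\rho_+$, and put $F=A-\rho_+I$. Let $X$ consist of the first $j$ columns of $X_k$, and let $\Theta=\operatorname{diag}(\rho_{k;1},\dots,\rho_{k;j})$.

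**Lemma 2.1.** *Let $y\in\mathcal R(X_{k-1})$ and $c=X^{\mathrm H}y$. Then*
$$
y^{\mathrm H}q(A)X=c^{\mathrm H}q(\Theta)\quad\text{for every polynomial $q$ with }\deg q\le m_e+1, \tag{2}
$$
$$
y^{\mathrm H}(I-A)y\le c^{\mathrm H}(I-\Theta)c, \tag{3}
$$
$$
p(A)Fp(A)\preceq F-(T^2-1)\rho_+(I-A). \tag{4}
$$

*Proof.* Let $x$ be a column of $X$, with Ritz value $\theta$. Its residual $r=(A-\theta I)x$ is orthogonal to $\mathcal S_{k-1}\supseteq\mathcal K_{m_e}(A,y)$. Now $q(A)x-q(\theta)x=\tilde q(A)r$ with $\deg\tilde q\le m_e$, so this vector is orthogonal to $y$. This proves (2).

For (3), complete $X$ to an orthonormal basis of Ritz vectors of $\mathcal S_{k-1}$ and expand $y$ in it. The added vectors have Ritz values at least $\lambda_{j+1}=1$, so their contribution to $y^{\mathrm H}(I-A)y$ is nonpositive.

Inequality (4) says that every eigenvalue $\lambda$ satisfies
$$
(p(\lambda)^2-1)(\rho_+-\lambda)\ge(T^2-1)\rho_+(1-\lambda).
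$$
For $\lambda\ge1$, the left side is nonnegative and the right side is nonpositive. For $\lambda\le0$, we have $p(\lambda)\ge T$ and $\rho_+-\lambda\ge\rho_+(1-\lambda)\ge0$. ∎

## 3 Main results

The vector $p(A)x_k$ is the classical trial vector for one step [5]. For two steps we combine it with $x_{k-1}$, imitating the doubling formula $\mathcal T_{2m}=2\mathcal T_m^2-1$.

### 3.1 The vector case: $\mathrm{LOCG}(1,m_e,m_h)$

Here $j=1$ and $T^{-2}=C$. Put $x=x_k$, $y=x_{k-1}$ and $c=x^{\mathrm H}y$. For real $t$, the vector
$$
z=t\,c\,p(\rho)\,p(A)x-y
$$
lies in $\mathcal S_k$, so $z^{\mathrm H}Fz\ge0$. Expand this form, using (2) with $q(\lambda)=(\lambda-\rho_+)p(\lambda)$ for the cross term and (4) for the term in $t^2$. The result is
$$
0\le\rho_--\rho_++|c|^2p(\rho)^2\Big[(t^2-2t)(\rho-\rho_+)-t^2(T^2-1)\rho_+(1-\rho)\Big]. \tag{5}
$$
Take $t=2$. Since $|c|^2(1-\rho)\ge1-\rho_-$ by (3),
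$$
\rho_--\rho_+\ge K\rho_+(1-\rho_-),\qquad K=4p(\rho)^2(T^2-1). \tag{6}
$$
This is the required estimate. We restate it for general $\lambda_1,\lambda_2$ and add the equality case.

**Theorem 3.1.** *Let $\mathrm{LOCG}(1,m_e,m_h)$ start with $\rho_0<\lambda_2$. Then, for every $k\ge1$,*
$$
E_{k+1}\le\frac{E_{k-1}}{1+4p(\rho_k)^2(T^2-1)}. \tag{7}
$$
*If (7) is an equality, then $E_{k+1}=\frac{C}{2-C}E_k$. In all cases,*
$$
\rho_{k+1}-\lambda_1\le\Big[\Big(\frac{C}{2-C}\Big)^2+O(\rho_k-\lambda_1)\Big](\rho_{k-1}-\lambda_1), \tag{8}
$$
*where the implied constant depends only on $\lambda_1,\lambda_2,\lambda_n$ and $m_e$.*

*Proof.* Dividing (6) by $(1-\rho_-)(1-\rho_+)$ gives $E_{k-1}-E_{k+1}\ge KE_{k+1}$, which is (7).

If equality holds, the right side of (5) attains its minimum $0$ at $t=2$, so its derivative vanishes there. Since $c\ne0$ by (3), this means $\rho-\rho_+=2(T^2-1)\rho_+(1-\rho)$. Equivalently, $E_k=(2T^2-1)E_{k+1}$, and $2T^2-1=(2-C)/C$.

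Finally, (6) rearranges to
$$
\rho_+\le\frac{1+K\rho_+}{1+K}\,\rho_-\le\Big(\frac1{1+K}+\rho\Big)\rho_-.
$$
As $K\ge0$ and $1+K=(2T^2-1)^2+O(\rho)$, we obtain (8). ∎

Letting $t\to\infty$ in (5) also recovers the classical one-step bound
$$
E_{k+1}\le CE_k. \tag{9}
$$
This bound holds for $k=0$ as well, by (4) applied to the trial vector $p(A)x_0$.

### 3.2 Several eigenvalues: $\mathrm{LOCG}(n_b,m_e,m_h)$

The same trial vector works for any $j\le n_b$. For $y$ in the span of the first $j$ columns of $X_{k-1}$, put
$$
c=X^{\mathrm H}y,\qquad \hat x=Xp(\Theta)c,\qquad z=2p(A)\hat x-y\in\mathcal S_k.
$$
The map $y\mapsto z$ is linear on a space of dimension $j$. We can therefore choose a unit vector $y$ for which $z$ is orthogonal to the first $j-1$ columns of $X_{k+1}$. Then $z^{\mathrm H}Fz\ge0$.

By (2),
$$
y^{\mathrm H}Fp(A)\hat x=c^{\mathrm H}(\Theta-\rho_+I)p(\Theta)^2c=\hat x^{\mathrm H}F\hat x.
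$$
Using (4), and then $p(\Theta)\succeq p(\rho)I$, (3) and $y^{\mathrm H}Ay\le\rho_-$, we get
$$
\begin{aligned}
0\le z^{\mathrm H}Fz&=y^{\mathrm H}Fy+4\hat x^{\mathrm H}\big[p(A)Fp(A)-F\big]\hat x\\
&\le y^{\mathrm H}Fy-4(T^2-1)\rho_+\,c^{\mathrm H}p(\Theta)^2(I-\Theta)c\\
&\le\rho_--\rho_+-4(T^2-1)\rho_+\,p(\rho)^2(1-\rho_-).
\end{aligned}
$$
This is (6) again. The same rearrangements prove the following theorem.

**Theorem 3.2.** *In $\mathrm{LOCG}(n_b,m_e,m_h)$, let $j\le n_b$, $k\ge1$ and $\rho_{k-1;j}<\lambda_{j+1}$. With the notation (1),*
$$
E_{k+1}\le\frac{E_{k-1}}{1+4p(\rho_{k;j})^2(T^2-1)}.
$$
*In particular,*
$$
\rho_{k+1;j}-\lambda_j\le\big[(2T^2-1)^{-2}+O(\rho_{k;j}-\lambda_j)\big](\rho_{k-1;j}-\lambda_j).
$$

If the hypothesis holds for every $j\le n_b$, summing over $j$ bounds the trace error, with the largest of the $n_b$ factors.

### 3.3 The bounds involving $\chi$ and $\omega$

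In [10, Eq. (6)], the number $\widetilde C$ is defined by
$$
\widetilde C=\eta+\frac{\eta_-(1-\eta)^2}{1-\eta_-},\qquad \eta=\frac{\varepsilon_{k+1}}{\varepsilon_k},\quad\eta_-=\frac{\varepsilon_k}{\varepsilon_{k-1}}, \tag{10}
$$
and is taken to be less than $1$. With this definition, (S1) and (S2) are true, and they do not depend on the algorithm.

**Proposition 3.3.** *Any numbers $\varepsilon_{k-1}>\varepsilon_k>\varepsilon_{k+1}>0$ with $\widetilde C<1$ satisfy (S1) and (S2).*

*Proof.* Put $P=\eta\eta_-$, so that $P<\widetilde C$. Equation (10) becomes
$$
(1+P)\eta^2-(\widetilde C+3P)\eta+P(1+\widetilde C)=0.
$$
Hence the discriminant $(5-4\widetilde C)P^2-2(2-\widetilde C)P+\widetilde C^2$ is nonnegative. As a convex quadratic in $P$, it takes the negative value $-4\widetilde C(1-\widetilde C)^2$ at $P=\widetilde C$. So $P$ is at most its smaller root, which is $\chi(1,\widetilde C)$.

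In the case of equality, $\eta$ is a double root. Then $\eta^2=P(1+\widetilde C)/(1+P)=\omega(1,\widetilde C)^2$. ∎

The error in [10] lies in (S3). The display just before Theorem 3.1 there bounds the reduction achieved by one polynomial, $1+\alpha\lambda$, by the minimax value over all polynomials of that form. This would be justified for the minimizing $\alpha$. But $\alpha$ is the LOCG step length, which in general is not the minimizer.

## 4 Examples

Two steps of LOCG stay inside $\mathcal K_{2m_e}(A,x_0)$, so they cannot beat the best polynomial of degree $2m_e$. The starting vector below adapts the classical worst-case construction for linear conjugate gradients; see Greenbaum [4].

Fix $\kappa>1$, and take $p$ from (1) with $j=1$, $\lambda_1=0$, $\lambda_2=1$ and $\lambda_n=\kappa$. Let $1=t_0<\dots<t_{2m_e}=\kappa$ be the points where the shifted Chebyshev polynomial $2p^2-1$ equals $(-1)^i$. Let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Since $\ell_i$ has sign $(-1)^i$,
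$$
D:=\sum_i|\ell_i|=2p(0)^2-1=\frac{2-C}{C}.
$$
For $s>0$ with $s^2D<1$, set
$$
A=\operatorname{diag}(0,t_0,\dots,t_{2m_e}),\qquad x_0\propto\Big(1,\ s\sqrt{|\ell_0|/t_0},\ \dots,\ s\sqrt{|\ell_{2m_e}|/t_{2m_e}}\Big)^{\top}. \tag{11}
$$

**Theorem 4.1.** *For the data (11), $\mathrm{LOCG}(1,m_e,m_h)$ satisfies*
$$
0<\rho_0\le s^2D,\qquad \frac{\rho_2}{\rho_0}\ge\frac1{D(D+s^2)}.
$$
*Consequently the factor $(C/(2-C))^2$ in (8) cannot be lowered, for any $\kappa>1$, $m_e$ and $m_h$.*

*Proof.* The first bound is immediate. We have $x_2\propto q(A)x_0$ with $\deg q\le2m_e$. Since $\rho_2<1$, we have $q(0)\ne0$, and we normalize $q(0)=1$.

Put $\Sigma=\sum_i|\ell_i||q(t_i)|^2$. Interpolation and the Cauchy–Schwarz inequality give $1=|\sum_i\ell_iq(t_i)|^2\le D\Sigma$. Since all $t_i\ge1$,
$$
\rho_2\ge\frac{s^2\Sigma}{1+s^2\Sigma}\ge\frac{s^2}{D+s^2}.
$$
This gives the second bound. The last assertion follows by letting $s\to0$. ∎

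**Example 4.1.** For $m_e=1$ and $\kappa=3$, we have $C=1/4$, $(\ell_0,\ell_1,\ell_2)=(3,-3,1)$ and $D=7$. The data are
$$
A=\operatorname{diag}(0,1,2,3),\qquad x_0\propto\big(1,\ s\sqrt3,\ s\sqrt{3/2},\ s/\sqrt3\big)^{\top}.
$$
By Theorems 3.1 and 4.1, $\varepsilon_2/\varepsilon_0\to1/49$ as $s\to0$. On the other hand, $\chi(1,\cdot)$ is continuous and increasing. So (S1) and (S3), for any choice of $\widetilde C\ge0$, would bound this limit by
$$
\chi(1,1/4)=\frac1{28+12\sqrt5}<\frac1{54}.
$$
Thus [10, Theorem 3.1] is false. In the same way, Theorem 4.1 refutes [10, Theorem 3.2] for every $m_e$.

One might try to keep (S3) by letting its constant depend on $x_0$, or by asserting it only for large $k$. These weaker statements fail too.

**Theorem 4.2.** *Let $\vartheta<1/49$. In Example 4.1 there are arbitrarily small $s>0$ for which $\mathrm{LOCG}(1,1,1)$ satisfies $\varepsilon_k>0$ for all $k$, $\varepsilon_k\to0$, and*
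$$
\limsup_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_{k-1}}>\vartheta.
$$

The proof is in Appendix A.

## 5 Concluding remarks

The worst-case asymptotic two-step factor of $\mathrm{LOCG}(1,m_e,1)$ is exactly
$$
\Big(\frac{C}{2-C}\Big)^2=\mathcal T_{2m_e}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.
$$
This leaves room for a better average rate over many steps.

Theorems 3.3–3.6 of [10] involve a further parameter $\sigma$ that depends on the iterates. Each contains the refuted bound as the case $n_b=m_e=m_h=1$. For $m_h\ge2$ or $n_b\ge2$, we neither prove nor refute those bounds; Theorem 3.2 supplies an a priori estimate in these cases.

Identity (2) uses the Krylov structure of the search space. Our argument therefore does not replace the preconditioned analyses in [1, 7, 8].

## Appendix A. Proof of Theorem 4.2

The normalized vectors $Ax_k$ follow the Lanczos recurrence up to summable errors. We show that, for suitable $s$, they return infinitely often close to their initial, worst-case position. The conserved quantity used below is of the kind known for discrete Neumann systems [9].

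We use one published theorem; see [11], [2, Section 6] and [3, Section 3].

**Theorem A.1.** *Let $\mathcal E$ be a union of three disjoint compact intervals of positive length, with equilibrium masses $\nu_1,\nu_2,\nu_3$. Let $\mathcal J(\mathcal E)$ be the set of two-sided Jacobi matrices $J$ with spectrum $\mathcal E$ such that $\operatorname{Re}\,(J-t-i0)^{-1}_{kk}=0$ for all $k$ and almost all $t\in\mathcal E$. With the topology of entrywise convergence, $\mathcal J(\mathcal E)$ is homeomorphic to $\mathbb R^2/\mathbb Z^2$ in such a way that the index shift becomes translation by $(\nu_1,\nu_2)$.*

By Kronecker's theorem, every forward orbit of the shift is dense if $\nu_1,\nu_2,\nu_3$ are linearly independent over $\mathbb Q$.

### Step 1. The Lanczos map and its invariant

Let $B=\operatorname{diag}(1,2,3)$, $R=(B-\zeta I)^{-1}$ and $\Pi(\zeta)=(\zeta-1)(\zeta-2)(\zeta-3)$. For $v,w\in\mathbb R^3$ with $\|v\|=1$, put
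$$
g=v^\top Rv,\quad h=v^\top Rw,\quad f=w^\top Rw,\qquad Q(v,w)=h^2-h-gf,\qquad N(v,w)=g(0)f(0).
$$
The double poles of $Q$ cancel, so $Q$ is a linear combination of the three functions $1/(\zeta-i)$. Its residues sum to $v^\top w$. We measure it in the maximum norm on $|\zeta|=4$.

For $w\ne0$, let $L(v,w)$ be the result of applying, in this order, the two involutions
$$
(v,w)\mapsto\big(w/\|w\|,\ \|w\|v\big),\qquad (v,w)\mapsto\big(v,\ (B-aI)v-w\big),\quad a=v^\top Bv.
$$
The first preserves $Q$ and $v^\top w$. For the second, mark the new quantities by primes. Then $v^\top w'=-v^\top w$ and
$$
h'+h=1+(\zeta-a)g,\qquad f'-f=-2v^\top w+(\zeta-a)(h'-h).
$$
It follows that
$$
Q'-Q=2(v^\top w)\,g. \tag{12}
$$

Let $v_*=\frac12(1,\sqrt2,1)^\top$ and $\xi_*=(v_*,(B-2I)v_*)$. Direct computation gives
$$
L\xi_*=\Big(\tfrac1{\sqrt2}(-1,0,1)^\top,\ \tfrac1{2\sqrt2}(1,-\sqrt2,1)^\top\Big),\qquad L^2\xi_*=\Big(\tfrac12(1,-\sqrt2,1)^\top,\ 0\Big), \tag{13}
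$$
and $N(\xi_*)=N(L\xi_*)=7/36$.

### Step 2. LOCG follows the Lanczos map

Let $s$ be small. All implied constants in Steps 2 and 3 are independent of $k$ and $s$. Choose real iterates with positive first entries. Here $\varepsilon_k=\rho_k$, and (9) gives $\rho_{k+1}\le\rho_k/3$. Put
$$
\delta_k=\rho_k-\rho_{k+1},\qquad c_k=x_k^\top x_{k+1},\qquad r_k=(A-\rho_kI)x_k,\qquad y_k=Ax_k.
$$
We regard $y_k$ as a vector in $\mathbb R^3$. Then $c_k=1-O(\rho_k)$, $\rho_k\le\|y_k\|^2\le3\rho_k$ and $\|r_k\|^2=\|y_k\|^2-\rho_k^2$.

As long as $\rho_k>0$, define $\xi_k=(v_k,w_k)$, $b_k$ and $e_k$ by
$$
v_k=\frac{(-1)^ky_k}{\|y_k\|},\qquad w_k=\frac{(-1)^{k+1}\|y_k\|}{\delta_k}\,y_{k+1},\qquad b_k=\|w_k\|,\qquad e_k=\sqrt{\rho_k\rho_{k+1}}.
$$
Then $b_k=O(1)$, $e_k\asymp\rho_kb_k$ and $e_{k+1}\le e_k/3$. By (2),
$$
v_k^\top w_k=-\frac{c_k\rho_{k+1}^2}{\delta_k}=O(e_k),\qquad v_k^\top B^{-1}w_k=-\frac{c_k\rho_{k+1}}{\delta_k},\qquad N(\xi_k)=\frac{\rho_k\rho_{k+1}}{\delta_k^2}. \tag{14}
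$$

Since $\rho_{k+1}<\rho_k$, the vector $x_{k+1}$ is not in $\operatorname{span}\{x_k,x_{k-1}\}$. Hence $r_k=\alpha x_{k+1}+\beta x_k+\gamma x_{k-1}$ for some real $\alpha,\beta,\gamma$; the last term is absent when $k=0$. Take inner products with $r_k$ and with $(A-\rho_{k+1}I)(x_{k-1}-c_{k-1}x_k)$. Using (2) and $r_{k+1}\perp\mathcal S_k$, we obtain
$$
\alpha=-\frac{\|r_k\|^2}{c_k\delta_k},\qquad \gamma=-\frac{c_{k-1}\|r_k\|^2}{\delta_{k-1}+(1-c_{k-1}^2)\delta_k}.
$$
Apply $A$ to the expansion of $r_k$ and divide by $(-1)^k\|y_k\|$. This gives
$$
Bv_k=(\rho_k+\beta)v_k+(1+O(\rho_k))\,w_k+(1+O(\rho_{k-1}))\,b_{k-1}v_{k-1}.
$$
For $k\ge1$, the inner product with $v_k$ and (14) show that $\rho_k+\beta=v_k^\top Bv_k+O(e_{k-1})$. For $k=0$ the error is $O(e_0)$, and $v_0=v_*$. Therefore
$$
\xi_0=\xi_*+O(e_0),\qquad \xi_k=L\xi_{k-1}+O(e_{k-1})\quad(k\ge1). \tag{15}
$$

### Step 3. The invariant has a nonzero limit

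Theorem 4.1 gives $\rho_1,\rho_2>0$. We claim that $\rho_3>0$ as well. The vector $d=(A-\rho_1I)(A-\rho_2I)x_0$ lies in $\mathcal K_2(A,x_0)=\mathcal S_1$, so $d\perp r_2$. Moreover,
$$
d^\top x_2=x_0^\top(A-\rho_1I)r_2=0,\qquad d^\top x_1=x_0^\top(A-\rho_2I)r_1=0.
$$
Thus $d\perp\mathcal S_2$. The first entry of $d$ is nonzero, so $\mathcal S_2$ does not contain the first eigenvector. This proves the claim, and hence $b_2>0$.

By (13) and (15), as $s\to0$ we have $b_2\to0$, while $v_2$ tends to a vector with no zero entry. So $Q(\xi_2)=-v_2^\top Rw_2+O(b_2^2)$ has norm $\asymp b_2$. By (12), (14) and (15), $Q(\xi_k)-Q(\xi_{k-1})=O(e_{k-1})$. Summing gives, for small $s$,
$$
Q(\xi_k)=Q(\xi_2)+O(\rho_2b_2),\qquad \|Q(\xi_k)\|\asymp b_2\qquad(k\ge2).
$$
In particular $w_k$ never vanishes, so $\rho_k>0$ for all $k$.

The sequence $Q(\xi_k)$ converges, uniformly in $s$. By (14) and $c_k\to1$, its limit is $O(\zeta^{-2})$ at infinity and vanishes at $\zeta=0$. Hence
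$$
\lim_{k\to\infty}4Q(\xi_k)=\frac{\tau(s)\,\zeta}{\Pi(\zeta)},\qquad |\tau(s)|\asymp b_2.
$$

Each $x_k$ depends continuously on $s$, because the vectors spanning each search space are independent and the smallest Ritz value is simple. So $\tau(s)$ is continuous and nonzero, and it tends to $0$ with $s$. On any interval $0<s<s_0$, its values therefore cover an open interval with endpoint $0$.

### Step 4. The limiting orbits give finite-gap Jacobi matrices

For small $\tau\ne0$, let
$$
M_\tau=\{(v,w):\ \|v\|=1,\ v^\top w=0,\ 4Q(v,w)=\tau\zeta/\Pi(\zeta)\}.
$$
Comparing coefficients of $\zeta^{-2}$ gives $v^\top Bw-\|w\|^2=\tau/4$. So $M_\tau$ is compact, and $w\ne0$ on it. By (12), $L$ is a homeomorphism of $M_\tau$.

In this step only, let $v_k$ and $b_k>0$ describe an exact orbit: $L^k\xi=(v_k,b_kv_{k+1})$ for $\xi\in M_\tau$ and $k\in\mathbb Z$. Let $J(\xi)$ be the Jacobi matrix with diagonal entries $a_k=v_k^\top Bv_k$ and off-diagonal entries $b_k$. The map $J$ is continuous and turns $L$ into the shift.

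Write $g_k,h_k$ for $g,h$ at $L^k\xi$, and let $S=\sqrt{1+\tau\zeta/\Pi(\zeta)}$ with $S(\infty)=1$. Then
$$
h_k+h_{k-1}=1+(\zeta-a_k)g_k,\qquad (2h_k-1)^2-S^2=4b_k^2g_kg_{k+1}.
$$
Hence the functions $\mu_k^+=(2h_k-1+S)/(2g_k)$ and $\mu_k^-=(2h_{k-1}-1+S)/(2g_k)$ satisfy
$$
\mu_k^+=\frac{b_k^2}{\zeta-a_{k+1}-\mu_{k+1}^+},\qquad \mu_k^-=\frac{b_{k-1}^2}{\zeta-a_{k-1}-\mu_{k-1}^-}.
$$
Both are $O(1/\zeta)$ at infinity, uniformly in $k$. For large $|\zeta|$ they therefore equal the continued fractions of the two halves of $J(\xi)$. The Schur complement formula gives
$$
(J(\xi)-\zeta)^{-1}_{kk}=\frac1{a_k-\zeta+\mu_k^++\mu_k^-}=\frac{g_k}{S}. \tag{16}
$$

The set $\mathcal E_\tau=\{t\in\mathbb R:\Pi(t)(\Pi(t)+\tau t)\le0\}$ consists of three intervals. They have an endpoint at $1,2,3$ respectively, and lengths $\frac{|\tau|}2(1,4,3)+O(\tau^2)$.

The function $g_k/S$ is analytic off $\mathcal E_\tau$ and real on $\mathbb R\setminus\mathcal E_\tau$. Its boundary values are nonzero and purely imaginary almost everywhere on $\mathcal E_\tau$. Thus $J(\xi)\in\mathcal J(\mathcal E_\tau)$. Since $S(0)=1$, equation (16) also gives
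$$
N(L^k\xi)=b_k^2\,J(\xi)^{-1}_{kk}\,J(\xi)^{-1}_{k+1,k+1}. \tag{17}
$$
In particular, $N(\xi)$ and $N(L\xi)$ depend only on $J(\xi)$.

### Step 5. The equilibrium masses are generically independent

Let $\nu(\tau)\in\mathbb R^3$ be the vector of equilibrium masses of $\mathcal E_\tau$. The equilibrium density is $|q(t)|/\big(\pi\sqrt{|\Pi(t)(\Pi(t)+\tau t)|}\big)$. Here $q$ is the unique monic quadratic whose integral against the same weight vanishes over both gaps. Mapping each interval of integration affinely onto $[0,1]$ shows that $\nu$ is real analytic for small $\tau$ of either sign.

The equilibrium potential equals a constant $V$ on $\mathcal E_\tau$. Integrate it against the equilibrium measure of each single interval, recalling that an interval of length $l$ has capacity $l/4$. With $\Lambda=\log(8/|\tau|)$ and $\mathbf 1=(1,1,1)^\top$, this gives
$$
(\Lambda I-W)\nu=V\mathbf 1+O(\tau),\qquad W=\begin{pmatrix}0&0&\log2\\0&\log4&0\\\log2&0&\log3\end{pmatrix}.
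$$
Summing the three rows shows that $V\to\infty$ as $\tau\to0$.

Suppose that $u\in\mathbb Z^3$ and that $u^\top\nu$ vanishes identically on one side of $0$. Then $u^\top(\Lambda I-W)^{-1}\mathbf 1=O(e^{-\Lambda})$. This is a rational function of $\Lambda$, so it is zero. Hence $u$ is orthogonal to $\mathbf 1$, $W\mathbf 1$ and $W^2\mathbf 1$. But
$$
\det[\mathbf 1,W\mathbf 1,W^2\mathbf 1]=\log2\cdot\log3\cdot\log(9/8)\ne0,
$$
so $u=0$. By analyticity, the three masses are linearly independent over $\mathbb Q$ for all but countably many small $\tau$.

### Step 6. Conclusion

By Steps 3 and 5, we can choose $s$ arbitrarily small so that the masses are independent for $\tau=\tau(s)$. Let $\Omega$ be the set of limit points of the sequence $(\xi_k)$ from Step 2. It is a nonempty compact subset of $M_\tau$, and $L\Omega\subseteq\Omega$ by (15). So $J(\Omega)$ is compact and contains a forward orbit of the shift. Theorem A.1 gives
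$$
J(\Omega)=\mathcal J(\mathcal E_\tau)\supseteq J(M_\tau).
$$
By (15) and (17), for every $\xi\in M_\tau$ the pair $(N(\xi),N(L\xi))$ is therefore a limit point of $(N(\xi_{k-1}),N(\xi_k))$.

It remains to find $\xi\in M_\tau$ near $\xi_*$. The map $w\mapsto Q(v_*,w)$ sends $v_*^\perp$ into the plane of functions $\sum_i\gamma_i/(\zeta-i)$ with $\sum_i\gamma_i=0$. Its derivative at $0$ is $w\mapsto\sum_i(v_*)_iw_i/(\zeta-i)$, which is invertible.

By the inverse function theorem, there are points $(v_*,w_\tau)\in M_\tau$ with $w_\tau\to0$ as $\tau\to0$. The second involution of Step 1 sends them to points $\xi\in M_\tau$ that tend to $\xi_*$. For these points, $N(\xi)$ and $N(L\xi)$ both tend to $7/36$.

By (14), $N(\xi_k)=\eta_k/(1-\eta_k)^2$ with $\eta_k=\rho_{k+1}/\rho_k$. The function $\eta/(1-\eta)^2$ is a homeomorphism from $[0,1)$ onto $[0,\infty)$, and it equals $7/36$ at $\eta=1/7$. So, if the chosen $s$ is small enough, the sequence $\eta_{k-1}\eta_k=\varepsilon_{k+1}/\varepsilon_{k-1}$ has a limit point greater than $\vartheta$. ∎
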